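\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Rd}{\operatorname{Rd}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\hangindent=0.55\textwidth \hangafter=0
\noindent
{\small binding neuron, sensory pathway, reverberating net, interspike interval distribution, universality}
\vskip 2\baselineskip

\begin{center}
{\Large\bf UNIVERSAL LIMIT LAWS FOR SPIKE STREAMS\\[8pt]
IN CONVERGENT PATHWAYS AND\\[8pt] SPARSE REVERBERATING NETS}
\vskip 2\baselineskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hangindent=\parindent\hangafter=0\noindent
{\small The passage of a spike stream through many excitatory neurons with threshold $N\ge2$ and memory $\tau$ is studied. Binding and leaky integrate-and-fire neurons are included. The first system is a tree-shaped pathway with $K$ inputs per neuron, fed with Poisson streams of intensity $\lambda$, where $\lambda\tau$ is large. For $K=N$, the interspike interval (ISI) in layer $k$ fluctuates on the scale $1/k$, and the rescaled fluctuation converges to the difference of two independent logistic variables. For $K>N$, the rescaled stream converges to a non-periodic process which depends on $K$ and $N$ only. Its count variance is bounded for $K<N^2$ and grows with exponent $\ln(K/N^2)/\ln(K/N)$ for $K>N^2$. The second system is a random reverberating net with $N$ delayed inputs per neuron, in the limit of infinite size. It obeys the same logistic law, with $k$ replaced by the time since the stimulus divided by the mean delay. Here the initial charges are uniform, the delays are bounded away from zero and infinity, and either the memory is infinite or the stimulus has sufficiently short ISIs.}
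\vskip 2\baselineskip

\section{Introduction}

A sensory signal may enter the nervous system as a Poisson stream, with no temporal structure. Activity recorded many synapses later is different, and in some higher cortical areas it is markedly regular \cite{Maimon}. Vidybida \cite{V} asked where such timing originates, and what transforms the statistics along the way. He named two mechanisms: (i) a neuron needs several input impulses for one output spike, and (ii) activity reverberates through delayed connections. He tested them on a single binding neuron (BN) with threshold 2 and one feedback line, and found its ISI distribution exactly.

Subsequent exact results extend this calculation to a class of threshold 2 models \cite{VK,SV}, and show that the output is not Markov \cite{V15}. They concern one neuron. The original question concerns many neurons in succession, and there the method stops, because a sum of neuronal outputs is in general neither Poisson nor renewal \cite{Lindner,Deger}. The transformation has been iterated numerically, under Gaussian or renewal approximations \cite{Dummer}. The sharpening of a single synchronous volley has also been studied \cite{Marsalek,Diesmann}, but there the timing is present in the stimulus. We know of no earlier exact limit law for the ISI after many transformations.

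In this paper such laws are derived for any threshold $N\ge2$. Mechanism (i) is represented by a convergent pathway under strong Poisson input (Theorem \ref{Tpath}). Mechanism (ii) is represented by an infinitely large sparse net with random delays, in a regime where no impulse is forgotten (Theorem \ref{Tnet}). When each neuron has $N$ inputs, the rescaled ISI fluctuation has in both systems the limit density
\begin{equation}\label{dens}
p(x)=\frac{x\coth(x/2)-2}{4\sinh^2(x/2)}=G''(x),\qquad G(x)=\frac{x}{e^x-1},\quad G(0)=1 .
\end{equation}
Pathways with more than $N$ inputs per neuron give a family of other limits, which are also independent of the neuron model.

Some ingredients have relatives elsewhere. Merging two point processes and keeping every second point is known from random matrix theory \cite{Gunson}. Counters with a random initial state are used in smoothing networks \cite{HT}. Repeated differentiation of a function with Poisson zeros makes the zeros equally spaced \cite{PS}. Apart from standard point process theory \cite{LP}, the only external result used in the proofs is inequality (\ref{MR}), taken from \cite{MR}.

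\section{Methods}

We write $W_\infty$ for the difference of two independent variables with distribution function $1/(1+e^{-x})$. Then
$$
\E(W_\infty-x)_+=\int_0^\infty\frac{dv}{(v+e^x)(1+v)}=G(x),
$$
so $W_\infty$ has density (\ref{dens}). Total variation distance is denoted by $\tv$. The positive constants $c,C$ may change from line to line. They never depend on the layer number or on the time elapsed since the stimulus.

\subsection{Neuron model}

As in \cite{SV}, we specify a class of models by conditions.
\begin{itemize}
\item[(C1)] The neuron fires only at moments of input impulses. Whether it fires is a measurable, time-invariant function of the input moments since its last spike.
\item[(C2)] After a spike it needs at least $N$ impulses to fire again.
\item[(C3)] If $N$ impulses received since the last spike span a time less than $\tau$, it fires no later than at the last of them.
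\end{itemize}
The BN stores each impulse for time $\tau$, and fires and clears its memory when $N$ impulses are stored. It belongs to the class. So does the leaky integrate-and-fire (LIF) neuron with reset to zero, impulse height $h$, relaxation time $\tau_m$ and voltage threshold $V_0\in((N-1)h,Nh)$; here $\tau=\tau_m\ln(Nh/V_0)$. The \emph{perfect integrator} fires at every $N$th impulse, and satisfies (C1)--(C3) for every $\tau$.

The number of impulses received since the last spike is called the \emph{charge}. Suppose a perfect integrator has at time 0 a charge $U$ which is uniform on $\{0,\dots,N-1\}$ and independent of its input. Then the same holds at every fixed time. If the integrator receives $S$ impulses in a given window, its spike count there is distributed as
$$
\Rd(S)=\lfloor (S+U)/N\rfloor .
$$
Given $S$, this is one of the two integers adjacent to $S/N$, and its mean is $S/N$. Hence
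\begin{equation}\label{interp}
\E\,\varphi(\Rd(S))=\E\,\varphi(S/N)\quad\text{if $\varphi$ is linear between consecutive integers.}
\end{equation}

\subsection{Convergent pathway}

Layer 0 consists of independent Poisson streams of intensity $\lambda$. A neuron of layer $k+1$ receives the outputs of $K$ elements of layer $k$, and no output is shared. All neurons follow the same model. Conduction delays only shift independent stationary streams, so we set them to zero.

A \emph{stationary regime} is a stationary joint law of all streams with two properties. The future of the Poisson streams is independent of the joint past, and the subtrees rooted in any one layer are independent and identically distributed. For perfect integrators, independent uniform charges give such a regime.

For BN and LIF neurons the regime exists and is unique. Indeed, let a long silence of all leaves of a tree of depth $k$ be followed by $N^k$ impulses from each leaf, all within a time less than $\tau$. This event has positive probability and leaves every neuron at rest, whatever its previous state.

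Let $\rho_k$ be the intensity in layer $k$, and put $\kappa=K/N$. By (C2), $\rho_{k+1}\le\kappa\rho_k$, so the activity dies out if $K<N$. Let $D^{(j)}$ be the time from a typical spike to the $j$th next spike of the same neuron, under the Palm distribution. In particular, $D^{(1)}$ is the ISI.

\begin{theorem}\label{Tpath}
For $K\ge N\ge2$ there is a constant $C_*(K,N)$ such that the following holds if $\lambda\tau\ge C_*$, for any model satisfying (C1)--(C3) and any stationary regime. The sequence $\rho_k\kappa^{-k}$ has a limit $\rho>0$, and $0\le\lambda-\rho\le(2/\tau)e^{-\lambda\tau/2}$.

{\rm(i)} Let $K=N$. For every $j\ge1$, the variable
$$
W=(N-1)\,k\,\bigl(\rho D^{(j)}-j\bigr)
$$
taken in layer $k$ converges in law to $W_\infty$ as $k\to\infty$, and $\E|W|\to2$.

{\rm(ii)} Let $K>N$. The stream of layer $k$, rescaled to intensity 1, converges in law to a stationary simple point process $\Pi_{K,N}$ which depends on $K$ and $N$ only. This process has arbitrarily short ISIs. For $t\ge2$, the variance $V(t)$ of its count in $(0,t]$ is bounded if $K<N^2$, is $O(\ln t)$ if $K=N^2$, and satisfies
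$$
c\,t^\alpha\le V(t)\le C\,t^\alpha,\qquad \alpha=\frac{\ln(K/N^2)}{\ln(K/N)},\qquad\text{if } K>N^2 .
$$
\end{theorem}

For perfect integrators the theorem applies to every $\lambda>0$. For the BN some lower bound on $\lambda\tau$ is necessary, see Sec.~\ref{Sweak}.

\subsection{Reverberating net}

Take $n$ perfect integrators with $N$ input lines each. Every line has a source neuron, chosen uniformly, and a delay distributed as $\Delta$, where $0<\Delta_-\le\Delta\le\Delta_+<\infty$. Put $\mu=\E\Delta$. A line can hold any number of impulses. Up to time 0 each line delivers its own copy of a stimulus stream $\eta$. After time 0 it delivers only the delayed spikes of its source. The charges at time 0 are uniform. All these choices are independent.

The stimulus $\eta$ is a stationary, simple, almost surely non-empty point process of intensity $\lambda$. We assume that each count $\eta(0,t]$, $t>0$, has a finite fourth moment and is not deterministic. The Poisson stream is the main example.

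The output of a neuron up to a fixed time depends on a bounded number of generations of its sources. These are all distinct with probability tending to 1 as $n\to\infty$. Therefore this output converges in total variation to the output $\xi$ of the root of the infinite $N$-ary tree with the same rules.

Let $t_i$ be the ordered spikes of $\xi$, with $t_i=\infty$ for spikes which do not occur. We shall see that $\E\xi(I)=\lambda|I|$ for every interval $I$. The law of $D^{(j)}$ at time $a$ is defined by
$$
\E_a\varphi(D^{(j)})=\frac1\lambda\,\E\sum_{i:\ a<t_i\le a+1}\varphi(t_{i+j}-t_i).
$$

\begin{theorem}\label{Tnet}
In the limit net just described, for every $j\ge1$, the variable
$$
W=(N-1)\,\frac{a}{\mu}\,\bigl(\lambda D^{(j)}-j\bigr)
$$
taken at time $a$ converges in law to $W_\infty$ as $a\to\infty$. If all ISIs of $\eta$ are at most $g$, where $2g<\tau$ and $g\le\Delta_-$, the same holds for any model satisfying (C1)--(C3), with the same initial charges.
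\end{theorem}

\subsection{Derivation outline}

The ISI distributions of successive neurons satisfy no closed equation. The spike counts do, if the charge is uniform and independent of the input. For a neuron which forgets, this independence fails: the stationary charge of a BN is a function of its past input.

We first show that in deep layers forgetting is extremely rare (Sec.~\ref{Svoid}). We then show that the charge is randomized long before the next impulse is forgotten (Sec.~\ref{Scharge}). This gives a count recursion with exponentially small errors, which is solved asymptotically in Sec.~\ref{Srec}. The ISI laws are recovered from the counts in Secs.~\ref{Spath} and \ref{Snet}. The case $K>N$ is treated in Sec.~\ref{Sbig}.

\section{Main calculation}

For the pathway we choose the time unit so that $\tau=2$. Let $X_k(t)$ be the spike count in $(0,t]$ of an element of layer $k$, and put $w_k=\Prob\{X_k(1)=0\}$. In Secs.~\ref{Svoid} and \ref{Scharge}, $K\ge N$ is arbitrary.

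\subsection{Long ISIs}\label{Svoid}

If a neuron receives $S$ impulses in a window of length 1, then by (C2) and (C3) its count $X$ in this window satisfies
\begin{equation}\label{floor}
\lfloor S/N\rfloor\le X\le\lceil S/N\rceil .
\end{equation}
In particular, a large burst in one leaf forces a spike, so every neuron fires infinitely often in both time directions.

An output ISI $(t',t'']$ shorter than 2 contains exactly $N$ input impulses. An ISI of length $D\ge2$ contains at most $(N-1)\lceil D/2\rceil+1$ of them, which exceeds $N$ by at most $(N-1)(D-1)$. Since $w_{k+1}=\rho_{k+1}\E(D^{(1)}-1)_+$ in layer $k+1$, we obtain
\begin{equation}\label{rate}
0\le\kappa\rho_k-\rho_{k+1}\le w_{k+1}.
\end{equation}

\begin{lemma}\label{Lvoid}
Let $0<\varepsilon\le1/2$. If $\lambda\ge\lambda_0(K,N,\varepsilon)$, then for all $k$
$$
w_k\le e^{-\lambda}\varepsilon^{k(k+1)/2},\qquad \rho_k\kappa^{-k}\ge\lambda-e^{-\lambda}\ge\lambda/2 .
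$$
\end{lemma}

\begin{proof}
Let $\sigma_k$ be the standard deviation of $X_k(1)$. By (\ref{floor}), $\sigma_{k+1}\le\sigma_k\sqrt K/N+1$. Hence $\sigma_k\le(\sqrt\lambda+4)\kappa^k$.

Put $q_k(l)=\Prob\{X_k(1)<l\}$ for integer $l\ge1$. An output count below $l$ requires $S<Nl$. Then one input count is below $l$ and all of them are below $Nl$. By independence,
\begin{equation}\label{q}
q_{k+1}(l)\le K\,q_k(l)\,q_k(Nl).
\end{equation}
The assertions hold for $k=0$. Suppose they hold up to $k$. For $i\le k$ and large $\lambda$, Chebyshev's inequality gives
$$
q_i(N^2)\le\frac{(\sqrt\lambda+4)^2}{(\lambda/2-N^2)^2}\le\frac{\varepsilon}{K}.
$$
Then (\ref{q}) with $l=N$ gives $q_k(N)\le\varepsilon^kq_0(N)\le\varepsilon^{k+1}/K$, and (\ref{q}) with $l=1$ gives $w_{k+1}\le\varepsilon^{k+1}w_k$. Finally, by (\ref{rate}), $\rho_{k+1}\kappa^{-k-1}\ge\lambda-\sum_{i=1}^{k+1}w_i\ge\lambda-e^{-\lambda}$.
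\end{proof}

This proves the first assertion of Theorem \ref{Tpath}. It also shows that $\rho_k\kappa^{-k}-\rho=O(b^{-k})$ for every $b>1$.

\subsection{Charge distribution}\label{Scharge}

For the law $P$ of a stationary stream, let $\Phi P$ be the law of the output of a perfect integrator which has an independent uniform charge and is fed with $K$ independent streams of law $P$. Let $P_k$ be the law of a stream of layer $k$.

\begin{lemma}\label{Lcharge}
Let $b\ge1$ be an integer, and put $M_1=2^{16}N^4$. If $\lambda\ge\lambda_1(K,N,b)$, then for all $k$, all $t>0$ and all integers $j$:

{\rm(i)} the restrictions of $P_{k+1}$ and $\Phi P_k$ to $(0,t]$ are within $C(1+t)b^{-k}$ in total variation;

{\rm(ii)} $\Prob\{X_k(t)\ne j\}\ge 1/\bigl(2\lceil 4M_1^k/t\rceil\bigr)$.
\end{lemma}

We use Corollary 1.6 of \cite{MR}. It states that for independent integer-valued variables $Y_i$ with sum $S$,
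\begin{equation}\label{MR}
\tv(S,S+1)\le\sqrt{2/\pi}\,\Bigl(\tfrac14+\sum_i\bigl(1-\tv(Y_i,Y_i+1)\bigr)\Bigr)^{-1/2}.
\end{equation}

\begin{proof}
Define the state $Z(t)$ of an element recursively, with all times measured from $t$. For a leaf it is the set of its spikes in $(t-2,t]$. For a neuron it consists of its own spikes in $(t-2,t]$, its input impulses since its last spike, and the states of its $K$ input elements. The state at time $t$ and the Poisson increments after $t$ determine all later states and spikes. Thus $Z$ is a stationary Markov process.

Put
$$
\delta_k(L)=\tv\bigl((Z(0),Z(L),X_k(L)),\ (Z(0),Z(L),X_k(L)+1)\bigr).
$$
Equivalently, $\delta_k(L)=\E\nu$, where $\nu$ is the distance between the conditional law of $X_k(L)$ given $Z(0),Z(L)$ and the shift of this law by 1.

\emph{Step 1: the input count.} Take a neuron of layer $k+1$ with state $Z$, and let $Z_1,\dots,Z_K$ be the states of its input elements. Let $L\ge4$, and cut $(0,mL]$ into $m$ windows of length $L$. Condition on $Z(0)$ and on all $Z_i(lL)$, $0\le l\le m$. By the Markov property, the $Km$ counts of the inputs in the windows become independent. Each has the conditional law given the two endpoint states of its own element, and so has its own value of $\nu$.

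Call an input good if $\nu\le1/2$ in at least half of its windows. By Markov's inequality, an input fails to be good with probability at most $4\delta_k(L)$. The inputs are independent and $K\ge2$, so there is a good input except with probability $16\delta_k(L)^2$. One good input makes the right side of (\ref{MR}) at most $2/\sqrt m$.

Let $S$ be the total input count in $(0,mL]$, and let $Y=(Z(0),Z_1(mL),\dots,Z_K(mL))$. We have shown that
\begin{equation}\label{gamma}
\tv\bigl((Y,S),(Y,S+1)\bigr)\le\gamma:=\frac{2}{\sqrt m}+16\,\delta_k(L)^2 .
\end{equation}

\emph{Step 2: the output count.} Let $E_u$ be the event that every output ISI whose closure meets $[0,u]$ is shorter than 2. If $E_u$ fails, some window $(i,i+1]$ with integer $i\in[-2,u+1]$ has no spike. Hence $\Prob(E_u^c)\le(u+5)w_{k+1}$.

Let $R$ be the charge at time 0. On $E_{mL}$ the neuron fires at every $N$th impulse. Its count is then $\lfloor(R+S)/N\rfloor$, and its final charge is $R'=(R+S)\bmod N$. Moreover, on $E_{mL}$ the state $Z(mL)$ is a fixed function of $R'$ and $Z_1(mL),\dots,Z_K(mL)$. Indeed, the last spike lies in $(mL-2,mL]$, and all spikes in this window are recovered by counting the input impulses backwards.

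In these formulas, replacing $S$ by $S+N$ keeps both endpoint states and adds 1 to the count. Therefore
\begin{equation}\label{delta}
\delta_{k+1}(mL)\le N\gamma+2(mL+5)w_{k+1}.
\end{equation}

\emph{Step 3: induction.} Put
$$
d=\frac1{64Nb},\qquad M_b=\Bigl(\frac{4Nb}{d}\Bigr)^2,\qquad m_k=M_bb^{2k},\qquad L_0=4,\qquad L_{k+1}=m_kL_k .
$$
For $b=1$ this agrees with the definition of $M_1$. We have $b^kL_k\le4(M_bb^2)^{k(k+1)/2}$. Lemma \ref{Lvoid} with $\varepsilon=1/(M_bb^2)$ thus gives $2(L_k+5)w_k\le\frac14db^{-k}$ for all $k$, if $\lambda$ is large. We claim that
\begin{equation}\label{claim}
\delta_k(L_k)\le d\,b^{-k}.
\end{equation}
For a leaf, the count in $(0,2]$ is independent of $Z(0),Z(4)$. So $\delta_0(4)$ is the largest atom of a Poisson law with mean $2\lambda$, which is below $d$ for large $\lambda$. If (\ref{claim}) holds for $k$, then for $m=m_k$, $L=L_k$ we have $N\gamma\le(\frac12+\frac14)db^{-k-1}$. Now (\ref{delta}) gives (\ref{claim}) for $k+1$.

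\emph{Step 4: the two assertions.} By (\ref{gamma}), adding any constant to $R'$ modulo $N$ changes the law of $(Y,R')$ by at most $N\gamma$. Averaging over the constant gives $\tv((Y,R'),(Y,U))\le N\gamma$, where $U$ is uniform and independent of $Y$. The input after time $L_{k+1}$ is determined by $Y$ and fresh Poisson increments. On $E_{L_{k+1}+t}$ the neuron acts in $(L_{k+1},L_{k+1}+t]$ as a perfect integrator with initial charge $R'$. By stationarity, the distance in (i) is at most $N\gamma+(L_{k+1}+t+5)w_{k+1}$. This proves (i).

For (ii), use (\ref{claim}) with $b=1$, so that $L_k=4M_1^k$. Let $l=\lceil L_k/t\rceil$. Given $Z(L_k)$, the count in $(L_k,lt]$ is independent of the past. Hence $\tv(X_k(lt),X_k(lt)+1)\le1/2$, and no atom of $X_k(lt)$ exceeds $1/2$. It follows that
$$
\tfrac12\le\Prob\{X_k(lt)\ne lj\}\le l\,\Prob\{X_k(t)\ne j\}.
$$
This proves (ii).
\end{proof}

\subsection{Count recursion}\label{Srec}

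The next lemma serves both systems. The index $s$ is time in the net. In the pathway it is the layer number, and then $s$ is an integer and $\Delta\equiv1$. Put $\beta=N-1$.

\begin{lemma}\label{Lrec}
Fix an integer $j\ge1$ and a number $T=1/\rho>0$. Let $\Delta$ take values in $[\Delta_-,\Delta_+]\subset(0,\infty)$ and have mean $\mu$. Let $X_s(t)$, $|\rho t-j|\le1/2$, be non-negative integer variables, non-decreasing in $t$. Put $A_s(t)=\E(j-X_s(t))_+$ and $e(s)=C_0b^{-s}$, where $C_0\ge0$, $b>1$. Assume the following for all large $s$ and all such $t$.

{\rm(a)} $\E X_s(t)^4\le C$, and $\E X_s(t)=\rho_st$ with $|\rho_s-\rho|\le e(s)$.

{\rm(b)} $\tv(X_s(t),\Rd(Y_1+\dots+Y_N))\le e(s)$, where the $Y_i$ are independent and have the law of $X_{s-\Delta}(t)$ averaged over $\Delta$.

{\rm(c)} $m(s)=\inf\{A_{s'}(jT):s-\Delta_+\le s'\le s\}$ is positive, and $e(s)=o(m(s)^2)$.

\noindent Then, locally uniformly in $x$,
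\begin{equation}\label{limit}
\lim_{s\to\infty}\frac{\beta s}{\mu}\,A_s\Bigl(jT+\frac{x\mu T}{\beta s}\Bigr)=G(x).
\end{equation}
\end{lemma}

\begin{proof}
For a function of $s$ write $\bar f(s)=\E f(s-\Delta)$. For an integer level $l\ge0$ put $A^l=\E(l-X_s(t))_+$ and $B^l=\E(X_s(t)-l)_+$. We omit the superscript when $l=j$. By (a),
\begin{equation}\label{AB}
B^l-A^l=\rho t-l+O(e),\qquad |A_s(t)-A_s(t')|\le\rho_s|t-t'| .
\end{equation}
Let $\Sigma_+=\sum_i(Y_i-l)_+$ and $\Sigma_-=\sum_i(l-Y_i)_+$. Then $(Nl-\sum_iY_i)_+=\Sigma_--\min(\Sigma_+,\Sigma_-)$. The function $(l-\cdot)_+$ is bounded on counts. So (b), (\ref{interp}) and (\ref{AB}) give
\begin{equation}\label{exact}
A^l=\bar A^l-\frac1N\,\E\min(\Sigma_+,\Sigma_-)+O(e),
\end{equation}
and the same equation with $B$ in place of $A$.

Put $p_+=\Prob\{Y_1>l\}$ and $p_-=\Prob\{Y_1<l\}$. For $l\ge1$ we have
\begin{equation}\label{crude}
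\E\min(\Sigma_+,\Sigma_-)\ge p_+p_-,\qquad p_-\ge\bar A^l/l,\qquad p_+\ge c(\bar B^l)^{4/3}.
\end{equation}
The last bound follows from H\"older's inequality and (a).

\emph{Step 1: rough decay.} Let $q>0$. Suppose a bounded function $f\ge0$ satisfies $f\le\bar f-c\bar f^{1+1/q}+Ce$ for large $s$. Then $f(s)\le Hs^{-q}$ for a large constant $H$, by induction in steps of $\Delta_-$. Indeed, the step is clear if $\bar f\le\frac12Hs^{-q}$. Otherwise use $\bar f\le Hs^{-q}+CHs^{-q-1}$ and note that the subtracted term is at least $c(H/2)^{1+1/q}s^{-q-1}$.

For large $s$ we have $\bar B^{j-1}\ge1/4$ and $\bar A^{j+1}\ge1/4$. By (\ref{exact}) and (\ref{crude}), the observation applies with $q=3$ to $A^{j-1}$ and $B^{j+1}$; for $j=1$ simply $A^0=0$. At $t=jT$ it applies to $A$ with $q=3/4$. Thus
\begin{equation}\label{rough}
A^{j-1}+B^{j+1}=O(s^{-3})\ \text{ uniformly in }t,\qquad A_s(jT)\to0 .
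\end{equation}

\emph{Step 2: a closed inequality.} Take $l=j$. Since $\Sigma_\pm$ are non-negative integers,
$$
N\beta\,p_+p_-(1-p_+-p_-)^{N-2}\le\E\min(\Sigma_+,\Sigma_-)\le\E\,\Sigma_+\Sigma_-=N\beta\bar A\bar B .
$$
Here $p_-=\bar A-\bar A^{j-1}$ and $p_+=\bar B-\bar B^{j+1}$. Put
$$
y=\rho t-j,\qquad z=\beta|y|,\qquad u(s)=\beta\bigl(A_s(t)+\min(y,0)\bigr).
$$
Then $\beta^2\bar A\bar B=\bar u(\bar u+z)+O(e)$. From (\ref{exact}) and (\ref{rough}) we get
\begin{equation}\label{closed}
-Ce(s)\le u-\bar u+\bar u(\bar u+z)\le C\bigl((|\bar u|+z)^3+s^{-3}\bigr).
\end{equation}

\emph{Step 3: comparison.} Fix $x$ and $\theta\in[1/2,2]$, $\theta\neq1$. For a final index $s_*$ take $t=jT+x\mu T/(\beta s_*)$, so that $z=|x|\mu/s_*$. We compare $u$ on $[s_0-\Delta_+,s_*]$ with
$$
f(s)=\frac{z}{e^{zr}-1},\qquad r=r_0+\frac{\theta(s-s_0)}{\mu},
$$
where $f=1/r$ if $z=0$. The large numbers $r_0,s_0$ are chosen first, and then $s_*\to\infty$.

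For large $s_*$ we have $zr\le2|x|+1$. Hence $c/r\le f\le1/r$ and $z\le C/r$. Since $df/dr=-f(f+z)$, Taylor's formula gives, for $s_0\le s\le s_*$,
\begin{equation}\label{defect}
f-\bar f+\bar f(\bar f+z)=(1-\theta)f(f+z)+O(r^{-3}),\qquad f(f+z)\ge c\,r^{-2}.
\end{equation}
These constants depend on $x$, but not on $r_0,s_0,s_*$.

The quantities $u,f,z$ are uniformly small in the range considered; for $u$ this follows from (\ref{AB}) and (\ref{rough}). So both bounds for $u$ given by (\ref{closed}) are increasing functions of $\bar u$. This allows a comparison by induction in steps of $\Delta_-$.

Let $\theta<1$. Take $r_0$ large. Then take $s_0\ge r_0$ so large that $\beta A_s(jT)\le1/(2r_0)$ for $s\ge s_0-\Delta_+$. For large $s_*$, (\ref{AB}) gives $u\le f$ on $[s_0-\Delta_+,s_0]$. Since $r\le Cs$, the right side of (\ref{closed}), evaluated at $\bar f$, is $O(r^{-3})$. It is therefore smaller than the left side of (\ref{defect}). Hence $u\le f$ up to $s_*$.

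Let $\theta>1$. Take $s_0$ large and put $r_0=4/m(s_0)$, which is large by (\ref{rough}). For large $s_*$ we have $u\ge f$ on $[s_0-\Delta_+,s_0]$. For $s\ge s_0$,
$$
e(s)\,r^2\le C\,\frac{e(s_0)}{m(s_0)^2}\,(1+s-s_0)^2\,b^{-(s-s_0)},
$$
which is uniformly small by (c). So the left side of (\ref{defect}) is below $-Ce(s)$. Hence $u\ge f$ up to $s_*$.

In both cases $(s_*/\mu)f(s_*)\to G(\theta|x|)/\theta$. Letting $\theta\to1$, we get $(s_*/\mu)u(s_*)\to G(|x|)$. This is (\ref{limit}), because $G(|x|)+|x|=G(-|x|)$. Local uniformity follows from the Lipschitz bound in (\ref{AB}).
\end{proof}

\subsection{ISI distribution in the pathway}\label{Spath}

Let $K=N$. We apply Lemma \ref{Lrec} with $s=k$, $\Delta\equiv1$ and $b=2M_1^2$.

Put $v_k=\|X_k(1)-\rho_k\|_4$. Averaging $N$ independent copies of a centred variable multiplies its fourth moment by at most $(3N-2)/N^3\le1/2$. By (\ref{floor}), $v_{k+1}\le2^{-1/4}v_k+2$, so $v_k$ is bounded. Covering $(0,t]$ by unit windows and using Sec.~\ref{Svoid}, we get (a).

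Condition (b) follows from Lemma \ref{Lcharge}(i). At $t=jT$ we have $A+B\ge\Prob\{X_k(t)\ne j\}$ and $B=A+O(b^{-k})$. Lemma \ref{Lcharge}(ii) then gives $A_k(jT)\ge cM_1^{-k}$ for large $k$, which implies (c). The required lower bound on $\lambda$ does not depend on $j$.

For a stream with ordered spikes $t_i$ and count $X$ in $(s,s+t]$,
\begin{equation}\label{span}
(j-X)_+=\#\{i:\ t_i\le s,\ t_{i+j}>s+t\}.
\end{equation}
In the stationary case Campbell's formula turns this into $A_k(t)=\rho_k\E(D^{(j)}-t)_+$. So (\ref{limit}) says that $\E(W-x)_+\to G(x)$ for every $x$. These functions are convex and $G$ is smooth, so their derivatives converge:
$$
\Prob\{W>x\}\to-G'(x)=\Prob\{W_\infty>x\}.
$$
Finally, $\E W=\beta kj(\rho/\rho_k-1)\to0$, so $\E|W|=2\E W_+-\E W\to2$. Theorem \ref{Tpath}(i) is proved.

\subsection{ISI distribution in the net}\label{Snet}

On the infinite tree, the $N$ input lines of the root are independent of each other and of its initial charge. Hence, for a bounded interval $I$, the count $\xi(I)$ has the law of $\Rd(\zeta_1(I)+\dots+\zeta_N(I))$. Here the $\zeta_i$ are independent copies of
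$$
\zeta(I)=\eta\bigl(I\cap(-\infty,0]\bigr)+\xi'\bigl((I\cap(0,\infty))-\Delta\bigr),
$$
where $\xi'$ is a copy of $\xi$, and $\eta,\xi',\Delta$ are independent. So $X_s(t)=\xi(s,s+t]$ satisfies (b) for $s\ge0$, with $e\equiv0$. Induction on the right endpoint of $I$ gives $\E\xi(I)=\lambda|I|$, so $\rho_s=\rho=\lambda$.

Apply (\ref{interp}) and Jensen's inequality to the linear interpolation of $x^4$ between integers. This gives $\|\xi(I)\|_4\le\|\zeta(I)\|_4$. For $s<0$, a bounded number of applications of this inequality bounds $\|X_s(t)\|_4$ by a constant. For $s\ge0$ the same inequality shows that the bound persists. Thus (a) holds.

If $\zeta(I)$ is not deterministic, then neither is $\xi(I)$. For $s<0$, the count $\zeta(s,s+t]$ has an independent non-deterministic summand from $\eta$. By induction, no $X_s(t)$ is deterministic. As $\E X_s(jT)=j$, it follows that $A_s(jT)>0$. This function of $s$ is Lipschitz, so (c) holds, and (\ref{limit}) follows.

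Now fix $x<x'$. Put $t=jT+x\mu T/(\beta a)$, and define $t'$ from $x'$ in the same way. Let $\varphi(D)=\min((D-t)_+,t'-t)$. Subtract (\ref{span}) for $t'$ from (\ref{span}) for $t$, and integrate over $s\in(a,a+1]$. The index $i$ contributes $\varphi(t_{i+j}-t_i)$ if $t_i\in(a,a+1]$, and zero otherwise. The only exceptions are indices for which $[t_i,t_{i+j}-t)$ contains $a$ or $a+1$.

By (\ref{span}), the expected number of exceptions is at most $A_a(t)+A_{a+1}(t)=O(1/a)$. Each produces an error of at most $t'-t=O(1/a)$. Therefore
$$
\lambda\,\E_a\varphi(D^{(j)})=\int_a^{a+1}\bigl(A_s(t)-A_s(t')\bigr)\,ds+O(a^{-2}).
$$
Multiplying by $\beta a/\mu$ and using (\ref{limit}), we get
$$
\int_x^{x'}\Prob_a\{W>v\}\,dv\ \to\ G(x)-G(x')=\int_x^{x'}\Prob\{W_\infty>v\}\,dv .
$$
The integrands are monotone, so $W$ converges in law to $W_\infty$.

It remains to treat finite memory. Let all ISIs of $\eta$ be at most $g\le\Delta_-$. A perfect integrator fires in any window in which each of its $N$ lines delivers an impulse. So it fires in every window of length $g$ before time 0. Consequently, each line delivers an impulse in $(0,g]$.

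A window $(s,s+2g]$ with $s<0$ contains either $(0,g]$ or a window of length $g$ before time 0. Hence it contains a spike. By induction the same holds for $s\ge0$. Thus all ISIs are at most $2g<\tau$. By (C2) and (C3), any neuron of the class then fires exactly at every $N$th impulse, and produces the same stream. Theorem \ref{Tnet} is proved.

\subsection{More inputs than the threshold}\label{Sbig}

Let $K>N$. For a stationary simple law $P$ of intensity 1, let $\mathcal RP$ be $\Phi P$ with time stretched by $\kappa$. It is a law of the same kind. Let $F_P(x)$ be the Palm probability of an ISI at most $x$. Let $Q$ be the law of the integer lattice with a uniform shift, and let $\hat P_k$ be $P_k$ rescaled to intensity 1.

\emph{Short ISIs.} Let $r_k(x)$ be the intensity of ISIs of length at most $x$ in layer $k$. The closure of such an ISI in layer $k+1$ contains at least $N+1$ input impulses. If they all come from one line, it contains $N$ short ISIs of that line. Otherwise it contains, before its end, an impulse followed within time $x$ by an impulse of another line. Hence
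$$
r_{k+1}(x)\le\kappa\,r_k(x)+K^2\rho_k^2\,x .
$$
Since $r_0(x)\le\rho_0^2x$ and $\kappa>1$, this gives $r_k(x)\le C\rho_0^2\kappa^{2k}x$. The same argument applies to perfect integrators fed with $Q$. With Lemma \ref{Lvoid} we obtain
\begin{equation}\label{short}
F_{\hat P_k}(x)\le Cx,\qquad F_{\mathcal R^kQ}(x)\le Cx\qquad\text{for all }k .
\end{equation}

\emph{The limit.} Let $d_t(P,P')$ be the infimum over couplings of $\sup_{s\le t}\E|X(s)-X'(s)|$, where $X(s),X'(s)$ are the counts in $(0,s]$. With a common $U$ we have $\E|\Rd(S)-\Rd(S')|=\E|S-S'|/N$. Therefore
$$
d_t(\mathcal RP,\mathcal RP')\le\kappa\,d_{t/\kappa}(P,P').
$$
Let $t\le1$. The first spike of $P$ in $(0,t]$ has density at most 1. So it can be made to coincide with the lattice point whenever it exists. This coupling gives $d_t(P,Q)\le2\E(X(t)-1)_+\le2tF_P(t)$. Consequently, for any $t$ and for $\kappa^n\ge t$,
\begin{equation}\label{contr}
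d_t(\mathcal R^nP,\mathcal R^nQ)\le2t\,F_P(t\kappa^{-n}).
\end{equation}
Take $P=\mathcal R^kQ$ and use (\ref{short}). We see that the finite-dimensional laws of the counts of $\mathcal R^nQ$ form Cauchy sequences in the $L^1$ Wasserstein distance. So $\mathcal R^nQ$ converges to a stationary law $\Pi=\Pi_{K,N}$ of intensity 1. The bound $\E(X(t)-1)_+\le Ct^2$ passes to the limit, so $\Pi$ is simple. The map $\mathcal R$ is continuous under this convergence, so $\mathcal R\Pi=\Pi$.

Fix $n$. By Lemma \ref{Lcharge}(i) with $b=2$, applied $n$ times, the total variation distance between $P_{k+n}$ and $\Phi^nP_k$ on bounded windows tends to zero. Also $\rho_{k+n}/(\kappa^n\rho_k)\to1$. Hence the finite-dimensional count laws of $\hat P_{k+n}$ and $\mathcal R^n\hat P_k$ approach each other as $k\to\infty$. By (\ref{short}) and (\ref{contr}), $d_t(\mathcal R^n\hat P_k,\mathcal R^nQ)\le Ct^2\kappa^{-n}$. Letting $k\to\infty$ and then $n\to\infty$, we get $\hat P_k\to\Pi$.

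\emph{Its properties.} With positive probability, all $K\ge N+1$ lines deliver an impulse in a given short window, and the initial charge is $N-1$. Since $\Pi=\mathcal R\Pi$, the process $\Pi$ has arbitrarily short ISIs.

Conditioning on the input count gives, for the count variances,
\begin{equation}\label{var}
V_{\mathcal RP}(t)=\frac K{N^2}\,V_P(t/\kappa)+\E\,\vartheta(1-\vartheta),
\end{equation}
where $\vartheta$ is the fractional part of $S/N$. The last term is at most $\min(1,t)$, and so is $V_Q(t)$. Iteration and Fatou's lemma give
$$
V(t)\le\sum_{i\ge0}(K/N^2)^i\min(1,t\kappa^{-i}).
$$
Splitting the sum at $i=\ln t/\ln\kappa$ yields the three upper bounds of the theorem.

For the lower bound choose $i$ so that $s=t\kappa^{-i}\in(1/(2\kappa),1/2]$. An integer variable with mean $s$ has variance at least $s(1-s)$. By (\ref{var}), $V(t)\ge(K/N^2)^is(1-s)\ge c\,t^\alpha$. Theorem \ref{Tpath}(ii) is proved.

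\subsection{Output intensity under weak stimulation}\label{Sweak}

Consider a pathway of BNs, in any time unit. Each spike uses $N$ impulses received within time $\tau$, and no impulse is used twice. So a spike of layer $k$ determines an $N$-ary tree of such groups, with $N^k$ distinct Poisson impulses as its leaves. By the multivariate Mecke formula \cite{LP}, the intensity $a_k$ of all trees which satisfy these time constraints obeys
$$
a_0=\lambda,\qquad a_{k+1}=\frac{(Ka_k)^N\tau^{N-1}}{(N-1)!}.
$$
Since $\rho_k\le a_k$, the pathway falls silent whenever $K^N(\lambda\tau)^{N-1}<(N-1)!$. The assumption on $\lambda\tau$ in Theorem \ref{Tpath} therefore cannot be dropped.

\section{Conclusions and discussion}

We found the statistics which a spike stream acquires after many threshold transformations, in a strongly driven tree pathway and in an infinite sparse net without losses. When the number of inputs equals the threshold, the whole ISI distribution concentrates near one value $T$, and
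$$
D^{(j)}\approx jT+\frac{T}{(N-1)k}\,W_\infty
$$
in distribution. Here $k$ is the depth, or the elapsed time in units of the mean delay. The $\delta$-peak found in \cite{V} lies at the delay $\Delta$, a time built into the circuit. The peak found here lies at or near $1/\lambda$, and so reports the stimulus. In the net it persists after the stimulus has ended.

The limit law is the same for every $j$. To leading order, the timing errors of successive ISIs do not accumulate, so no renewal approximation can describe the stream. When $K>N$ the limit is not periodic, but its count variance still grows more slowly than the Poisson one, because $\alpha<1$.

Several questions remain open. The constant $C_*$ given by the proof is very large, and we have not described the range of $\lambda\tau$ between it and the bound of Sec.~\ref{Sweak}. Theorem \ref{Tnet} does not cover finite memory together with a Poisson stimulus. It also takes the limit of infinite size first, which removes short loops, and it uses lines of unlimited capacity. We do not know whether the law (\ref{dens}) survives short loops made of the one-impulse lines considered in \cite{V}.

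\end{document}
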